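# Optimal regret for competitive distribution estimation under differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a discrete distribution in KL divergence under $\varepsilon$-differential privacy. The goal is to match, on *every* distribution, the private estimator that is best for it in hindsight. Without privacy, a single estimator using $n$ samples comes within an additive $\tilde O(n^{-1/2})$ of every estimator that treats equally frequent symbols alike. We determine the corresponding regret when the estimator and its competitor are both $\varepsilon$-private. For every fixed $\varepsilon$, the optimal regret over alphabets of polynomial size is
$$n^{-\min\{1/2,\;1-e^{-\varepsilon}\}}$$
up to logarithmic factors. Thus the non-private exponent survives exactly when $\varepsilon\ge\log 2$. For $\varepsilon\le\log2$, the same rate is optimal against a competitor that knows the distribution only up to a permutation. For $\varepsilon$ of order $1/\log n$, no estimator has vanishing regret. The upper bound is attained by a noisy histogram whose post-processing is tuned with a vanishing share of the privacy budget. We also show that doubling the budget of this estimator restores the exponent $1/2$ for every fixed $\varepsilon$.

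## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] limits what a statistical release can reveal about one record. One of the most common releases is an estimate of a distribution over a large alphabet, such as words or locations. When the alphabet is at least as large as the sample, every estimator is poor in the worst case. Worst-case analysis then says little about which estimator to use.

Orlitsky and Suresh [2015] gave an answer for non-private estimation. They compared one estimator with two oracles designed for the true distribution. The first knows the distribution up to a relabeling. The second knows it exactly, but must treat symbols with equal counts alike. A variant of the Good–Turing estimator is within $\tilde O(n^{-1/2})$ of both on every distribution. The guarantee is additive, so it remains informative when the risk itself is large.

For private estimation, the known instance-wise guarantees lose multiplicative factors and use other benchmarks. This leaves the following question.

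> *Can one private estimator match, on every distribution, the best private estimator designed for that distribution? If so, at what rate?*

Our approach resembles that of Liu et al. [2023], who studied contribution bounds for private histograms. They identify the tuning of a noisy histogram that is best in hindsight and learn it with a small additional privacy budget. They also debias Poisson counts by post-processing. We tune the whole map from noisy counts to probabilities. Their comparison is within one family of mechanisms. Our competitors need not add noise to a histogram at all, and controlling them is the main new difficulty.

Our contributions are the following. We first show that no private oracle beats the best post-processing of a noisy histogram by more than $\tilde O(n^{-\min\{1/2,1-e^{-\varepsilon}\}})$. We then give a polynomial-time private estimator within $\tilde O(n^{-1/2})$ of that post-processing. Finally, we prove matching lower bounds. The exponent $1-e^{-\varepsilon}$ already appears for uniform distributions. An oracle that knows the support size *exactly* can use its privacy budget better than any estimator that must handle two consecutive support sizes.

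Section 2 reviews related work, and Section 3 defines the problem and states the main theorem. Section 4 gives the estimator and its guarantee. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related work

Competitive distribution estimation builds on Good [1953] and Robbins [1956]. Against the second oracle above, the non-private regret is $\tilde\Theta(n^{-1/2})$ [Acharya et al., 2013; Orlitsky and Suresh, 2015]. Against the first it is $\tilde\Theta(n^{-2/3})$ [Orlitsky and Suresh, 2015; Han et al., 2025]. Valiant and Valiant [2016] obtained vanishing regret in $\ell_1$ distance.

Worst-case rates for private distribution estimation were given by Diakonikolas et al. [2015] and Acharya et al. [2021]. Feldman et al. [2024] studied instance optimality in Wasserstein distance. The closest work is by Ye et al. [2025]. They show that private variants of Good–Turing are optimal in KL divergence up to constant factors, relative to the minimax risk over additive neighborhoods of the distribution. Their estimators measure the combined mass of rare symbols separately, as ours does. A constant-factor guarantee does not imply vanishing regret. To our knowledge, neither upper nor lower bounds on the regret against equally private oracles were known.

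Ghosh et al. [2009] proved that geometric noise followed by post-processing is optimal for a single count under every prior. Awan and Slavković [2018] derived the corresponding optimal tests, which we call threshold rules. Brenner and Nissim [2010] showed that exact universal optimality fails for histograms. Our results measure by how much it fails for distribution estimation.

Several of our tools have precedents. The decomposition of a loss into threshold losses is classical [Schervish, 1989]. Lemma 4.2 uses group privacy on many relabeled symbols, in the spirit of auditing with many canaries [Steinke et al., 2023]. Lemma 4.4 is a two-sided form of the recursion of Panjer [1981]. Algorithm 2 resembles propose-test-release [Dwork and Lei, 2009], although it satisfies pure DP.

## 3 Problem formulation

Let $p$ be a distribution on $[k]$, with $k\ge2$, and let $n\ge4$ be known. We draw $\mathrm{Poi}(n)$ samples from $p$. The resulting histogram $N$ has independent entries $N_j\sim\mathrm{Poi}(\lambda_j)$, where $\lambda_j=np_j$. An estimator $A$ maps histograms to random distributions on $[k]$. Its risk is
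$$r(A,p)=\mathbb E\,\mathrm{KL}(p\,\|\,A(N)).$$

**Definition 3.1 (Differential privacy).** $A$ is $\varepsilon$-DP if $\Pr[A(N)\in E]\le e^{\varepsilon}\Pr[A(N')\in E]$ for all events $E$ and all histograms with $\|N-N'\|_1=1$.

**Definition 3.2 (Natural estimator).** $A$ is natural if, for every $N$, the law of $A(N)$ is invariant under all permutations of the symbols that leave $N$ unchanged.

For deterministic estimators, this is the definition of Orlitsky and Suresh. The private versions of their benchmarks are
$$\mathrm{OPT}^{\rm nat}_\varepsilon(p)=\inf_{A\text{ natural, }\varepsilon\text{-DP}}r(A,p),\qquad \mathrm{OPT}^{\rm perm}_\varepsilon(p)=\inf_{A\ \varepsilon\text{-DP}}\ \max_{\pi}\,r(A,p\circ\pi),$$
where $\pi$ ranges over permutations of $[k]$. In both, $A$ may depend on $p$. Running an estimator under a random relabeling makes it natural, so $\mathrm{OPT}^{\rm nat}_\varepsilon\le\mathrm{OPT}^{\rm perm}_\varepsilon$. For either benchmark, define
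$$\mathrm{Reg}_\varepsilon(n)=\max_{2\le k\le n}\ \inf_{A\ \varepsilon\text{-DP}}\ \sup_p\ \big[r(A,p)-\mathrm{OPT}_\varepsilon(p)\big].$$

**Theorem 3.3.** *For every fixed $\varepsilon>0$,*
$$\mathrm{Reg}^{\rm nat}_\varepsilon(n)=\tilde\Theta\big(n^{-\min\{1/2,\,1-e^{-\varepsilon}\}}\big).$$
*For every fixed $\varepsilon\le\log2$, also $\mathrm{Reg}^{\rm perm}_\varepsilon(n)=\tilde\Theta(n^{-(1-e^{-\varepsilon})})$. Both statements remain true if $k$ ranges up to $n^C$ for any fixed $C\ge1$.*

The theorem combines Corollary 4.6 with Theorems 5.2 and 5.3.

Throughout, logarithms are natural and $\lesssim$ hides absolute constants. We write
$$\alpha=e^{-\varepsilon},\qquad\beta=\max\{\alpha,1/2\},\qquad L=\left\lceil\frac{200\log(nk)}{\min\{\varepsilon,1\}}\right\rceil .$$
We work with the loss
$$\ell(\lambda,a)=\lambda\log\frac\lambda a-\lambda+a=\int_0^\infty\big[(\lambda-t)_+-(\lambda-t)\mathbf 1_{a>t}\big]\frac{dt}{t}.\tag{1}$$
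It satisfies $(\sqrt\lambda-\sqrt a)^2\le\ell(\lambda,a)\le(\lambda-a)^2/a$. For a nonnegative random variable $X$,
$$\mathbb E\,\ell(X,a)=\mathbb E\,\ell(X,\mathbb EX)+\ell(\mathbb EX,a).\tag{2}$$
If a distribution $q$ is proportional to a positive vector $a$, then optimizing the scale of $a$ gives
$$n\,\mathrm{KL}(p\|q)=\sum_j\ell(\lambda_j,nq_j)\le\sum_j\ell(\lambda_j,a_j).\tag{3}$$

## 4 Optimal post-processing of a noisy histogram

### 4.1 Selecting the post-processing in hindsight

Let $\mathrm{Geo}(\varepsilon)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-\varepsilon|z|}$. The noisy histogram $Y_j=N_j+Z_j$, with independent $Z_j\sim\mathrm{Geo}(\varepsilon)$, is $\varepsilon$-DP. Put
$$Q_j(y)=\Pr[Y_j=y],\qquad g_y=\sum_jQ_j(y),\qquad\theta(y)=\frac{\sum_j\lambda_jQ_j(y)}{g_y}.$$
By (2), $\theta$ is the best map from a noisy count to an estimate of $\lambda_j$. Its total loss is
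$$B_\varepsilon(p)=\sum_j\mathbb E\,\ell(\lambda_j,\theta(Y_j))\le n\log k,$$
where the inequality compares $\theta$ with the constant map $n/k$. Our first result bounds what any natural private estimator can gain over $\theta$.

**Theorem 4.1.** *For all $\varepsilon>0$ and all $p$,*
$$n\,\mathrm{OPT}^{\rm nat}_\varepsilon(p)\ge B_\varepsilon(p)-O(L^3n^\beta)\qquad\text{and}\qquad n\,\mathrm{OPT}^{\rm nat}_\varepsilon(p)\ge B_{2\varepsilon}(p)-O(L^3\sqrt n).$$

The proof is in Appendix A. By (1), it suffices to study the set of symbols whose estimate exceeds a threshold. Two lemmas drive the argument.

Call the symbols with count $x$ *class $x$*, and let $\Phi_x$ be their number. The first lemma says that the selected fractions of any two classes nearly obey the privacy constraint for a single count.

**Lemma 4.2.** *Let a natural $\varepsilon$-DP mechanism output a set $S\subseteq[k]$, and fix its input $N$. For each nonempty class, let $H_x$ be the number of its symbols in $S$. With $\Delta(H)=3\sqrt{LH}+4L$, put*
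$$h_x=H_x/\Phi_x,\qquad e_x=\Delta(H_x)/\Phi_x,\qquad\bar e_x=\Delta(\Phi_x)/\Phi_x.$$
*With probability at least $1-2k^3e^{-L}$, all nonempty classes $x,x'$ satisfy*
$$h_x-e_x\le\alpha^{-|x-x'|}(h_{x'}+e_{x'}),\tag{4}$$
$$1-h_x-\bar e_x\le\alpha^{-|x-x'|}(1-h_{x'}+\bar e_{x'}).\tag{5}$$

*Proof.* Fix $x\ne x'$ and let $d=|x-x'|$. Write $H,\Phi$ for class $x$ and $H',\Phi'$ for class $x'$. Let $R$ be a set of $r\ge1$ symbols of class $x$, and obtain $N'$ by changing their counts to $x'$.

On input $N'$, the intersection of $S$ with the enlarged class is uniform given its size. Hence, with $(a)_r$ the falling factorial, the statistic
$$\mathbf 1_{R\subseteq S}\,\frac{(\Phi'+r)_r}{(H'+r)_r}$$
has mean at most $1$ on input $N'$. Here $H'$ still counts only the original members of class $x'$. By group privacy, its mean on input $N$ is at most $e^{\varepsilon dr}$. Averaging over $R$ replaces the indicator by $(H)_r/(\Phi)_r$, so
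$$\mathbb E\left[\left(\frac{(H-r)_+}{\Phi}\cdot\frac{\Phi'}{H'+r}\right)^{r}\right]\le e^{\varepsilon dr}.$$
By Markov's inequality and a union bound, except with probability $k^3e^{-L}$,
$$\frac{H-r}{\Phi}\le e^{\varepsilon d+L/r}\,\frac{H'+r}{\Phi'}$$
for all pairs of classes and all $r\ge1$. The case $r>\Phi$ is trivial.

Take $r=L+\lceil\sqrt{L\min(H,H')}\rceil$, which is at most both $\Delta(H)$ and $\Delta(H')$. If $H<r$, then (4) is trivial. If $r\le H\le H'$, use
$$e^{-L/r}(H-r)\ge H-r-HL/r\ge H-\Delta(H).$$
If $H'<H$, use
$$e^{L/r}(H'+r)\le(1+2L/r)(H'+r)\le H'+\Delta(H').$$
This proves (4). Applying it to the complement of $S$ proves (5). ∎

These constraints are useful only for well-populated classes. An oracle can gain when its decision boundary lies at a nearly empty class $y$. The second lemma limits the number of symbols at stake there, and it is the source of the exponent $1-e^{-\varepsilon}$.

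**Lemma 4.3.** *Let $f_x=\mathbb E\Phi_x$. For every integer $y\ge0$ and every $\gamma\in(0,1)$,*
$$\sum_{x>y}f_x\gamma^{x-y}\le f_y^{1-\gamma}\left(\frac n{y+1}\right)^{\gamma}.$$

*Proof.* Let $G(\mu)=\sum_{i\ge0}\mu^i\,y!/(y+i)!$. Then $G(\mu)=\mathbb Ee^{\mu W}$ for $W\sim\mathrm{Beta}(1,y)$, with $W=1$ when $y=0$. Jensen's inequality gives $G(\gamma\lambda)\le G(\lambda)^\gamma\le1+(G(\lambda)-1)^\gamma$. For $X\sim\mathrm{Poi}(\lambda)$, it follows that
$$\sum_{x>y}\Pr[X=x]\gamma^{x-y}=\Pr[X=y]\,(G(\gamma\lambda)-1)\le\Pr[X=y]^{1-\gamma}\Pr[X>y]^\gamma.$$
Sum over the symbols using Hölder's inequality, and use $\Pr[N_j>y]\le\lambda_j/(y+1)$. ∎

### 4.2 Choosing the post-processing privately

The map $\theta$ depends on $p$. To learn it, we estimate the total mass of the symbols whose noisy counts fall in a given bin. The Good–Turing formula is biased by the noise, but the bias can be removed exactly.

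**Lemma 4.4.** *If the noise is $\mathrm{Geo}(\varepsilon')$ and $\rho=e^{-\varepsilon'}$, then*
$$\lambda_jQ_j(y)=(y+1)Q_j(y+1)-\sum_{s\ge1}\rho^s\big[Q_j(y+1-s)-Q_j(y+1+s)\big].$$

*Proof.* On the annulus $\rho<|z|<1/\rho$, the generating function of $Y_j$ is
$$F(z)=\frac{(1-\rho)^2e^{\lambda_j(z-1)}}{(1-\rho z)(1-\rho/z)}.$$
It satisfies $zF'(z)=\big(\lambda_jz+\sum_{s\ge1}\rho^s(z^s-z^{-s})\big)F(z)$. Compare the coefficients of $z^{y+1}$. ∎

For small $y$, the variance of the resulting estimate grows with $k$, because many unseen symbols receive small noisy counts. There are few such bins, so we measure their masses directly with a small part of the budget.

**Algorithm 1: Private competitive estimation**

1. If $n<L^4$, return the uniform distribution. Otherwise set $\eta=\min\{\varepsilon,1\}/\sqrt n$, $\varepsilon'=\varepsilon-\eta$ and $\rho=e^{-\varepsilon'}$.
2. Compute $Y_j=N_j+Z_j$ with independent $Z_j\sim\mathrm{Geo}(\varepsilon')$. Let $\Psi_y=|\{j:Y_j=y\}|$, and let $\Psi_b=\sum_{y\in b}\Psi_y$ for a bin $b$.
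3. The *light* bins are $\{y\le0\},\{1\},\dots,\{100L\}$. For each, compute
$$\hat M_b=\max\Big\{1,\ \sum_jN_j\mathbf 1_{Y_j-1\in b}+\mathrm{Lap}(1/\eta)\Big\}.$$
If $Y_j\in b$, set $a_j=\hat M_b/\Psi_b$.
4. The *medium* bins are consecutive intervals $b=\{y_b,\dots,y_b+s_b-1\}$ with $s_b=\lceil y_b/(Ln^{1/4})\rceil$. They start at $100L+1$ and continue while $y_b\le\sqrt n$. For each, compute
$$\hat M_b=\sum_{y\in b}\Big[(y+1)\Psi_{y+1}-\sum_{s\ge1}\rho^s(\Psi_{y+1-s}-\Psi_{y+1+s})\Big].$$
If $Y_j\in b$, let $a_j$ be $\hat M_b/\Psi_b$ clipped to $[y_b/2,\,2y_b]$.
5. For all other symbols, set $a_j=\min\{Y_j,n\}$. Return $a/\|a\|_1$.

**Theorem 4.5.** *Algorithm 1, denoted $A_\varepsilon$, is $\varepsilon$-DP. For all $\varepsilon>0$ and all $p$,*
$$n\,r(A_\varepsilon,p)\le B_\varepsilon(p)+O(L^6\sqrt n).$$

The proof is in Appendix B. Together with Theorem 4.1, it gives the following.

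**Corollary 4.6.** *For all $k$, $n$, $\varepsilon$ and $p$,*
$$r(A_\varepsilon,p)\le\mathrm{OPT}^{\rm nat}_\varepsilon(p)+O\big(L^6\,n^{-\min\{1/2,\,1-e^{-\varepsilon}\}}\big),$$
$$r(A_{2\varepsilon},p)\le\mathrm{OPT}^{\rm nat}_\varepsilon(p)+O\big(L^6\,n^{-1/2}\big).$$

## 5 Lower bounds

We first construct an oracle that beats the noisy histogram. Suppose it knows that exactly $z$ symbols have count $0$ and that all others have count at least $3D$. It wants to flag the former. A private test on one count must make its transition somewhere between $0$ and $3D$, so one of its two error probabilities is of order at least $e^{-1.5\varepsilon D}$.

The oracle does better with a test whose two outcomes have total weight below one in the middle of the gap. Two fallback tests keep the mechanism normalized. They are rarely used unless an order statistic signals that some count is approaching the middle.

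Define $\sigma(x)=\cosh(0.8\,\varepsilon x_+/900)^{-900}$. This function equals $1$ for $x\le0$, and
$$|(\log\sigma)'|\le0.8\varepsilon,\qquad|\sigma'|\le\varepsilon/30,\qquad\sigma(x)\le2^{900}e^{-0.8\varepsilon x}.\tag{6}$$
The middle bound follows from $T(1-T^2)^{450}\le1/30$ for $T\in[0,1]$, with $T$ a hyperbolic tangent. We have not optimized constants.

**Algorithm 2: Flagging with a known support size**

1. The parameters are integers $1\le z<k$ and $D\ge1$ with $\sigma(D)\le1/2$. Clip the counts at $3D$. Let $u$ and $v$ be the $z$-th and $(z+1)$-th smallest clipped counts.
2. For $R\in\{0,1,2\}$ and $0\le x\le3D$, define the following.

| $R$ | $\gamma_R$ | $a_R(x)$ | $b_R(x)$ |
|---|---|---|---|
| $0$ | $1$ | $\sigma(x-D)$ | $\sigma(2D-x)$ |
| $1$ | $\sigma(D-u)$ | $\sigma(x-2D)$ | $\sigma(2D-\max\{x,D\})$ |
| $2$ | $\sigma(v-2D)$ | $\sigma(\min\{x,2D\}-D)$ | $\sigma(D-x)$ |

3. For $x\le3D$, let $(K_R,\bar K_R)=(a_R,b_R)/\max\{1,a_R+b_R\}$. For $x>3D$, let $K_R(x)=\alpha^{x-3D}K_R(3D)$ and $\bar K_R(x)=1-K_R(x)$.
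4. Sample $(R,S)$ with probability proportional to
$$W(R,S)=\gamma_R\prod_{j\in S}K_R(N_j)\prod_{j\notin S}\bar K_R(N_j),$$
and flag the symbols in $S$.

**Lemma 5.1.** *Algorithm 2 is $\varepsilon$-DP and symmetric in the labels. On every input, a symbol with $N_j\ge3D$ is flagged with probability at most $\alpha^{N_j-3D}$.*

*Suppose that exactly $z$ counts are $0$ and the rest are at least $3D$. Then a symbol with count $0$ is missed with probability at most $\xi$, and any other symbol is flagged with probability at most $\xi\alpha^{N_j-3D}$. Here $\xi=\sigma(2D)+2\sigma(D)^2\lesssim e^{-1.6\varepsilon D}$.*

*Proof.* We have $K_R+\bar K_R=1$ for $R=1,2$. The function $\mu=K_0+\bar K_0$ is at most $1$ and equals $1$ outside $(D,2D)$. The total weight is therefore
$$\mathcal Z=\prod_j\mu(N_j)+\gamma_1+\gamma_2.$$
We claim that $\mathcal Z\ge1$. If no count lies in $(D,2D)$, the product is $1$. If such a count has rank at most $z$, then $u>D$ and $\gamma_1=1$. If it has rank above $z$, then $v<2D$ and $\gamma_2=1$.

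Now move one count from $x$ to $x+1$. First suppose $x\ge3D$. Then $\mathcal Z$ and all $\gamma_R$ are unchanged. The factor $K_R$ changes by $\alpha$. Since $K_R(x)\le1/2$, the factor $\bar K_R$ changes by at most $2-\alpha\le e^\varepsilon$.

Next suppose $x<3D$. The sorted clipped counts change in one entry, from $x$ to $x+1$. Thus $\gamma_1$ can change only if $x<D$, and then $K_1,\bar K_1$ do not change. Likewise, $\gamma_2$ can change only if $x\ge2D$, and then $K_2,\bar K_2$ do not change. By (6), $\log W$ changes by at most $0.8\varepsilon+2\varepsilon/30$. Also $\mathcal Z$ changes by at most $4\varepsilon/30$, and so does $\log\mathcal Z$. These bounds add up to $\varepsilon$.

Given $R$, the flags are independent, with probabilities $K_R/(K_R+\bar K_R)$. This proves the bound for all inputs. On the special inputs, $\gamma_1=\gamma_2=\sigma(D)$. Moreover, $\bar K_R(0)$ and $K_R(3D)$ are at most $\sigma(2D)$ for $R=0$ and at most $\sigma(D)$ for $R=1,2$. The remaining bounds follow. ∎

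No estimator can have this advantage for two consecutive values of $z$. This gives our main lower bound.

**Theorem 5.2.** *There are absolute constants $c,C,n_0>0$ with the following property. For $n\ge n_0$ and $n^{-1/4}\le\varepsilon\le1$, there are integers $m<k\le n$ such that every $\varepsilon$-DP estimator $A$ on $[k]$ satisfies*
$$r(A,p)\ge\mathrm{OPT}^{\rm perm}_\varepsilon(p)+\frac{c\,n^{-(1-e^{-\varepsilon})}}{(3+\varepsilon\log n)^C}$$
*for some $p$ that is uniform on $m$ or $m-1$ symbols.*

For larger $\varepsilon$ we need a second bound. It does not follow from the non-private lower bound, since privacy weakens the oracle.

**Theorem 5.3.** *For $\varepsilon\ge1/2$ and all sufficiently large $n$, there is $k\le\sqrt n$ such that every estimator $A$ on $[k]$, private or not, satisfies $r(A,p)\ge\mathrm{OPT}^{\rm nat}_\varepsilon(p)+\Omega(n^{-1/2})$ for some $p$.*

Both proofs are in Appendix C.

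**Remark on small $\varepsilon$.** By Theorem 5.2, the regret against either oracle stays bounded away from zero when $n^{-1/4}\le\varepsilon=O(1/\log n)$. By Corollary 4.6, it vanishes once $\varepsilon\ge C\log\log n/\log n$ for a sufficiently large $C$.

## 6 Conclusion

We determined the regret of private competitive distribution estimation against natural estimators, up to logarithmic factors, for every fixed $\varepsilon$. A privately tuned noisy histogram is optimal, and the rate changes at $\varepsilon=\log2$. Against the permutation oracle, our bounds match only for $\varepsilon\le\log2$. Our results concern pure DP, with addition or removal of a sample and a Poisson sample size. We make no claim about replacement neighbors or approximate DP.

## A Detailed proof of Theorem 4.1

**Conventions for Appendices A and B.** If $n<L^4$, then $n\log k\le L^3\sqrt n$, and Theorems 4.1 and 4.5 are trivial. We therefore assume $n\ge L^4$.

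The Chernoff bound gives $\Pr[|\sqrt{N_j}-\sqrt{\lambda_j}|\ge s]\le2e^{-s^2}$. For any noise parameter at least $\varepsilon/2$, the event
$$\mathcal E=\big\{|\sqrt{N_j}-\sqrt{\lambda_j}|\le\sqrt L\ \text{ and }\ |Z_j|\le L\ \text{ for all }j\big\}$$
thus fails with probability at most $4k(nk)^{-100}$. On $\mathcal E$, we have $|\sqrt{(Y_j)_+}-\sqrt{N_j}|\le\sqrt L$. We call a quantity *negligible* if it is $O((nk)^{-20})$.

Let $q$ be the output of a natural $\varepsilon$-DP estimator with finite risk. Let $Y$ and $\theta$ be defined with noise parameter $\varepsilon$ for the first claim and $2\varepsilon$ for the second. Let $B$ be the corresponding total loss. For $t>0$, put
$$S_t=\{j:nq_j>t\},\qquad V_t(S)=\sum_{j\in S}(\lambda_j-t),\qquad V_t^*=\sum_yg_y(\theta(y)-t)_+.$$
Among selections that apply a common randomized test to each $Y_j$, the largest expected value of $V_t$ is $V_t^*$. It is attained by the test $\theta(Y_j)>t$. By (1) and (3),
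$$B-n\,\mathbb E\,\mathrm{KL}(p\|q)=\int_0^\infty\big(\mathbb EV_t(S_t)-V_t^*\big)\frac{dt}t.\tag{7}$$
For $t\ge n$, the set $S_t$ is empty and the integrand is nonpositive. For $t\le1/k$, we have $V_t(S_t)\le n$ and $V_t^*\ge n-kt$, so this range contributes at most $1$. Fix $t\in[1/k,n]$.

### A.1 Reduction to counts near $t$

Define
$$I=\{x\in\mathbb Z_{\ge0}:|\sqrt x-\sqrt t|\le3\sqrt L\},\qquad w=\sqrt{Lt}+L,\qquad\bar f_x=\min\{f_x,n\},$$
$$C_x=\sum_{j:N_j=x}(\lambda_j-t),\qquad c_x=\mathbb EC_x,\qquad c_{\rm out}=\sum_{x\notin I,\ x>t}c_x.$$
The ratio $c_x/f_x$ equals $\sum_j\lambda_j^{x+1}e^{-\lambda_j}/\sum_j\lambda_j^xe^{-\lambda_j}-t$. By Cauchy–Schwarz it is nondecreasing in $x$. Hence $c_{x'}<0<c_x$ implies $x'<x$.

For $x\in I$, each symbol has either $|\lambda_j-t|\lesssim w$ or $\Pr[N_j=x]\le2e^{-L}$. Also $\mathrm{Var}(\mathbf 1_{N_j=x})\le\min\{\Pr[N_j=x],\lambda_j\}$. Up to negligible terms, therefore,
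$$|c_x|\lesssim wf_x,\qquad\mathbb E|C_x-c_x|\lesssim w\sqrt{\bar f_x}.\tag{8}$$

Let $h_x$ be the fraction of class $x$ in $S_t$, with $h_x=0$ for an empty class. Naturalness gives $\mathbb EV_t(S_t)=\mathbb E\sum_xC_xh_x$. On $\mathcal E$, every $x\notin I$ satisfies $C_xh_x\le C_x\mathbf 1_{x>t}$. Using (8),
$$\mathbb EV_t(S_t)\le c_{\rm out}+\mathbb E\sum_{x\in I}c_xh_x+O\Big(1+w\sum_{x\in I}\sqrt{\bar f_x}\Big).\tag{9}$$

### A.2 Threshold rules

A *threshold rule* is a function $\psi(x)=\Pr[x+Z+U\ge u]$. Here $Z$ is the geometric noise, $U$ is uniform on $[0,1]$, and $u\in[-\infty,\infty)$. For noise parameter $\varepsilon$,
$$\begin{aligned}\psi(x+1)&=\psi(x)/\alpha&&\text{if }\psi(x)\le\alpha/(1+\alpha),\\1-\psi(x+1)&=\alpha(1-\psi(x))&&\text{if }\psi(x)\ge\alpha/(1+\alpha).\end{aligned}\tag{10}$$
For integer $u$, this follows from the symmetry of $Z$ and from $\Pr[Z\ge i]=\alpha^i/(1+\alpha)$ for $i\ge0$. Other values of $u$ follow by linear interpolation. For noise parameter $2\varepsilon$, replace $\alpha$ by $\alpha^2$.

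Every threshold rule satisfies
$$c_{\rm out}+\sum_{x\in I}c_x\psi(x)\le V_t^*+O(1).\tag{11}$$
To see this, consider the following test. If $|\sqrt{(Y_j)_+}-\sqrt t|>2\sqrt L$, select $j$ when $Y_j>t$. Otherwise select $j$ when $Y_j+U\ge u$. On $\mathcal E$, the first case selects $j$ exactly when $\lambda_j>t$, which is the best possible decision. It also covers every $j$ with $N_j\notin I$. So the value of this test is at least the left side of (11), up to a negligible term.

### A.3 Fitting a threshold rule to the estimator

Call $x$ *large* if $f_x\ge400L$. There are at most $k$ large values. By Chernoff bounds and Lemma 4.2, we may assume that (4) and (5) hold and that $\Phi_x\ge f_x/2$ for all large $x$. The complementary event contributes negligibly to (9). For large $x$, we then have
$$e_x\le\bar e_x\le1/4,\qquad\bar e_x\lesssim\sqrt{L/f_x}.$$

Let $J=\{x\in I:x\text{ large},\ c_x<0\}$. Let $\psi$ be the largest threshold rule with $\psi(x)\le h_x+3e_x$ on $J$. We bound $\sum_{x\in I}c_x(h_x-\psi(x))$ term by term.

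**Classes that are not large.** By (8), each contributes $O(wf_x)=O(w\sqrt{L\bar f_x})$.

**Classes in $J$.** Each contributes at most $3|c_x|e_x\lesssim w\sqrt{Lf_x}$. This is $O(w\sqrt{L\bar f_x})$ unless $x=0$ and $f_0>n$. In that case $t\le9L$, $|c_0|\le tf_0$ and $H_0\le|S_t|\le n/t$. Hence $|c_0|e_0\le2t\Delta(n/t)\lesssim L\sqrt n$, and the same bound holds.

**Large classes with $c_x>0$.** If $\psi\equiv1$, their contributions are nonpositive. Otherwise $\psi(x')=h_{x'}+3e_{x'}<1$ for some $x'\in J$, and all these classes satisfy $x>x'$. We treat the two noise parameters separately.

*Noise parameter $\varepsilon$.* Let $y$ be the least integer $y\ge x'$ with $\psi(y)\ge\alpha/(1+\alpha)$. For $x'\le x\le y$, (10) gives $\psi(x)=\alpha^{-(x-x')}\psi(x')$. By (4), every large $x$ in this range satisfies $h_x-\psi(x)\le e_x$.

For $x>y$, (10) gives $1-\psi(x)=\alpha^{x-y}(1-\psi(y))$. In particular, $h_x-\psi(x)\le\alpha^{x-y}$. If $y$ is large, (5) gives the better bound
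$$1-h_x+\bar e_x\ge\alpha^{x-y}(1-h_y-\bar e_y)\ge1-\psi(x)-2\bar e_y\alpha^{x-y}.$$
Whether or not $y$ is large, we conclude that
$$h_x-\psi(x)\le\bar e_x+O\Big(\alpha^{x-y}\sqrt{L/(1+f_y)}\Big).$$
The terms $c_x\bar e_x$ are $O(w\sqrt{L\bar f_x})$. The other terms occur only if $y\in I$, and then $w\lesssim L\sqrt{y+1}$. By (8) and Lemma 4.3 with $\gamma=\beta\ge\alpha$, their total is at most a constant times
$$w\sqrt L\,\frac{f_y^{1-\beta}}{\sqrt{1+f_y}}\Big(\frac n{y+1}\Big)^\beta\lesssim L^{3/2}n^\beta.$$
The last step uses $\beta\ge1/2$.

*Noise parameter $2\varepsilon$.* Concavity of $\Delta$ gives $h_{x'}\bar e_{x'}\le e_{x'}$. Hence $h_{x'}+e_{x'}\le(1-\bar e_{x'})\psi(x')$, and so $1-h_{x'}-\bar e_{x'}\ge(1-\bar e_{x'})(1-\psi(x'))>0$. By (4) and (5),
$$\frac{h_x-\bar e_x}{1-h_x+\bar e_x}\le\alpha^{-2(x-x')}\frac{\psi(x')}{1-\psi(x')}\le\frac{\psi(x)}{1-\psi(x)}.$$
The last inequality holds because each step of this threshold rule multiplies the odds by at least $\alpha^{-2}$. Thus $h_x-\psi(x)\le\bar e_x$, with no further term.

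### A.4 Integrating over $t$

Inequality (11) holds for all threshold rules simultaneously, so it applies to the random rule just constructed. With (9), it gives
$$\mathbb EV_t(S_t)-V_t^*\lesssim1+w\sum_{x\in I}\sqrt{L\bar f_x}+L^{3/2}n^\beta.$$
The last term is absent for noise parameter $2\varepsilon$.

For fixed $x$, the integral of $w\,dt/t$ over those $t\in[1/k,n]$ with $x\in I$ is $O(L^2)$. Indeed, if $x\ge36L$, then $w\lesssim\sqrt{Lx}$ and $\int dt/t\lesssim\sqrt{L/x}$. Otherwise $w\lesssim L$ and $\int dt/t\le L$.

Only values $x\le4n$ occur. Since $\sum_xxf_x=n$, Cauchy–Schwarz gives $\sum_{x\le4n}\sqrt{\bar f_x}\lesssim\sqrt{nL}$. Substituting into (7) proves both claims. ∎

## B Detailed proof of Theorem 4.5

**Privacy.** Step 2 is $\varepsilon'$-DP. Given $Y$, the sums in step 3 are over disjoint sets of symbols, so together they have $\ell_1$ sensitivity $1$. Step 3 is therefore $\eta$-DP. The rest is post-processing, and $\varepsilon'+\eta=\varepsilon$.

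**The cost of reserving $\eta$.** The mass of $\mathrm{Geo}(\varepsilon')$ at $z$ is at most $e^{\eta|z|}$ times that of $\mathrm{Geo}(\varepsilon)$. Take the optimal map for noise parameter $\varepsilon$ and raise its values to at least $1/k$. This increases its total loss by at most $1$ and makes each loss $O(nL)$. Using this map with noise parameter $\varepsilon'$ shows that
$$B_{\varepsilon'}\le e^{\eta L}(B_\varepsilon+1)+O(1)\le B_\varepsilon+O(L^2\sqrt n).$$
From now on, $Q_j$, $g_y$ and $\theta$ refer to noise parameter $\varepsilon'$. By (3), it suffices to show that $\mathbb E\sum_j\ell(\lambda_j,a_j)\le B_{\varepsilon'}+O(L^6\sqrt n)$.

**Symbols in step 5.** These have $Y_j>\sqrt n$. On $\mathcal E$, each has $\lambda_j\gtrsim\sqrt n$ and loss $O(L)$. Their expected total loss is $O(L\sqrt n)$.

**Decomposition within a bin.** Let $M_b=\sum_{j:Y_j\in b}\lambda_j$, and let $a_b$ be the common estimate in a nonempty bin. For any constant $\theta_b>0$, (2) gives
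$$\sum_{j:Y_j\in b}\ell(\lambda_j,a_b)\le\sum_{j:Y_j\in b}\ell(\lambda_j,\theta_b)+\ell(M_b,\Psi_ba_b).$$
By (2) again, the expected loss in $b$ exceeds the contribution of $b$ to $B_{\varepsilon'}$ by at most
$$\sum_{y\in b}g_y\,\ell(\theta(y),\theta_b)+\mathbb E\big[\ell(M_b,\Psi_ba_b)\mathbf 1_{\Psi_b\ge1}\big].\tag{12}$$

**Light bins.** For $y\le0$, $Q_j(y)$ is proportional to $\rho^{-y}\,\mathbb E\rho^{N_j}$. So $\theta$ is constant on every light bin, and we can make the first term of (12) vanish.

The variables $N_j\mathbf 1_{Y_j-1\in b}-\lambda_j\mathbf 1_{Y_j\in b}$ are independent. They have mean zero by the Poisson identity $\mathbb E[N_jF(N_j-1)]=\lambda_j\mathbb EF(N_j)$. On $\mathcal E$, they vanish unless $N_j,\lambda_j\lesssim L$. Their variances therefore sum to $O(Ln)$, and
$$\mathbb E|\hat M_b-M_b|\lesssim\sqrt{Ln}+1/\eta\lesssim L\sqrt n.$$
Since $\hat M_b\ge1$ and $M_b\le n$, (1) gives $\ell(M_b,\hat M_b)\le(1+\log n)|\hat M_b-M_b|$. The $O(L)$ light bins contribute $O(L^3\sqrt n)$.

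**Medium bins: approximation.** Write $g(b)=\sum_{y\in b}g_y$. Bins with $g(b)<(nk)^{-5}$ have expected total loss $O(1)$. We consider the other bins, where negligible terms can be absorbed.

We have $\Pr[N_j=x+1]=\Pr[N_j=x]\,\lambda_j/(x+1)$. Convolve with the noise and discard the outcomes excluded by $\mathcal E$. For $100L\le y\le2\sqrt n$, this gives
$$|Q_j(y+1)-Q_j(y)|\le3\sqrt{L/y}\;Q_j(y)+\text{negligible}.$$
Since $s_b\sqrt{L/y_b}\lesssim1$, iterating shows that for $y_b\le y\le y_b+s_b$,
$$|Q_j(y)-Q_j(y_b)|\lesssim(y-y_b)\sqrt{L/y_b}\;Q_j(y_b)+\text{negligible},\qquad g_y\asymp g(b)/s_b.\tag{13}$$

Choose $\theta_b=\theta(y_b)$. On $\mathcal E$, the symbols in $b$ have $|\lambda_j-y_b|\lesssim\sqrt{Ly_b}$ and $\lambda_j\in[y_b/2,2y_b]$. Thus $|\theta_b-y_b|\lesssim\sqrt{Ly_b}$, and $\theta(y)\asymp y_b$ on $b$. Moreover,
$$g_y(\theta(y)-\theta_b)=\sum_j(\lambda_j-\theta_b)\big(Q_j(y)-Q_j(y_b)\big).$$
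By (13) and $L(s_b-1)\le y_bn^{-1/4}$, we get $|\theta(y)-\theta_b|\lesssim y_bn^{-1/4}$ on $b$. Hence $\ell(\theta(y),\theta_b)\lesssim\theta(y)/\sqrt n$. Since $\sum_yg_y\theta(y)=n$, the first terms of (12) sum to $O(\sqrt n)$.

**Medium bins: estimation.** Let $\kappa_b(y)=\sum_{v\in b}\mathrm{sign}(v+1-y)\rho^{|v+1-y|}$. Then
$$\hat M_b-M_b=\sum_j\Big[(Y_j-\lambda_j)\mathbf 1_{Y_j\in b}+(y_b+s_b)\mathbf 1_{Y_j=y_b+s_b}-y_b\mathbf 1_{Y_j=y_b}-\kappa_b(Y_j)\Big].$$
The summands are independent, and they have mean zero by Lemma 4.4.

If $y$ is at distance $i$ from the shifted bin $b+1$, then $|\kappa_b(y)|\lesssim L\rho^i$. Consecutive values of $g$ differ by a factor of at most $1/\rho$. With (13), this gives $\sum_yg_y\kappa_b(y)^2\lesssim L^3g(b)$. Therefore
$$\mathbb E(\hat M_b-M_b)^2\lesssim\big(Ly_b+y_b^2/s_b+L^3\big)g(b)\lesssim L^2y_b^2\,g(b)/s_b.$$

On $\mathcal E$, the mean $M_b/\Psi_b$ lies in the clipping interval, so
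$$\ell(M_b,\Psi_ba_b)\le\frac{2(\hat M_b-M_b)^2}{y_b\Psi_b}.$$
Except with probability $e^{-L}$, a nonempty bin has $\Psi_b\ge g(b)/(8L)$. This is trivial if $g(b)\le8L$, and it is a Chernoff bound otherwise. The exceptional events contribute negligibly, since the estimates are clipped.

The second term of (12) is thus $O(L^3y_b/s_b)=O(L^4n^{1/4})$. There are $O(L^2n^{1/4})$ medium bins, so the total is $O(L^6\sqrt n)$. ∎

## C Detailed proofs of the lower bounds

### C.1 Proof of Theorem 5.2

**The instances.** Let $\tau\ge1$ be a large absolute constant, fixed below. We take $n$ large in terms of $\tau$. Let $D$ be the least even integer with $\varepsilon D\ge\tau$, so that $\varepsilon D\le\tau+2$. Put
$$d=3D,\qquad\delta=e^{-2\varepsilon D},\qquad\lambda_*=\log n+5d\log\Big(3+\frac{\log n}d\Big),\qquad m=\lfloor n/\lambda_*\rfloor,\qquad\lambda=n/m.$$
Since $\lambda_*=O_\tau(n^{1/4})$, we have $\lambda_*\le\lambda\le\lambda_*+1$. For $X\sim\mathrm{Poi}(\lambda)$, the Chernoff bound gives
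$$\Pr[X<d]\le e^{-\lambda_*}(e\lambda_*/d)^d\le e^{-d}/n\le\delta/n.\tag{14}$$

Let $\omega=\mathbb E[\alpha^{X-d}\mathbf 1_{X\ge d}]\le1$. Using $\mathbb E\alpha^X=e^{-(1-\alpha)\lambda}$, $1-\alpha\le\min\{\varepsilon,0.64\}$ and $d\ge1/\varepsilon$, we obtain
$$\omega\ge e^{-(1-\alpha)\lambda}-\frac1n\ge\frac{n^{-(1-\alpha)}}{3\,(3+\varepsilon\log n)^{15(\tau+2)}}.\tag{15}$$
In particular, $m\omega\ge1$ for large $n$. Set $k=m+\lceil m\omega\rceil\le n$.

**The oracle's risk.** Let $p$ be uniform on $m'\in\{m-1,m\}$ symbols, and let $\lambda'=n/m'\ge\lambda$. Run Algorithm 2 with $z=k-m'\le3m\omega$. Its condition $\sigma(D)\le1/2$ holds for large $\tau$. Assign $\delta\lambda'$ to flagged symbols and $\lambda'$ to the others, and normalize. This estimator has the same risk on all permutations of $p$.

By (14), all symbols in the support have count at least $d$, except with probability $\delta$. By Lemma 5.1, a symbol outside the support has expected loss at most $\lambda'(\xi+2\delta)$.

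For a symbol $j$ in the support, $N_j$ is independent of the other counts. So $j$ is flagged with probability at most
$$\Pr[N_j<d]+(\xi+\delta)\,\mathbb E\alpha^{(N_j-d)_+}\le\frac\delta n+(\xi+\delta)\Big(\omega+\frac\delta n\Big)\lesssim(\xi+\delta)\omega.$$
Here we used that $N_j$ stochastically dominates $X$. Its loss is at most $\lambda'\log(1/\delta)$ when flagged, and zero otherwise. By (3),
$$\mathrm{OPT}^{\rm perm}_\varepsilon(p)\le C_1\,\varepsilon D\,e^{-1.6\varepsilon D}\,\omega,\tag{16}$$
where $C_1$ does not depend on $\tau$.

**The risk of a single estimator.** Let $A$ be any $\varepsilon$-DP estimator, with output $q$. Choose a uniform $m$-subset $T\subseteq[k]$ and a uniform $j\in T$. Let $T'=T\setminus\{j\}$. Give the symbols of $T'$ independent $\mathrm{Poi}(\lambda)$ counts, give $j$ the count $x$, and give all other symbols count zero. Define
$$\varphi(x)=\Pr[nq_j\le\lambda/2].$$
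By privacy, $\varphi$ and $1-\varphi$ change by a factor of at most $e^\varepsilon$ between consecutive integers. There are two cases.

Suppose $\varphi(d/2)\ge1/2$. Then $\mathbb E\varphi(X)\ge\omega\alpha^{d/2}/2$. Since $\ell(\lambda,\lambda/2)\ge\lambda/6$, the risk on the uniform distribution over $T$, averaged over $T$, is at least $\omega\alpha^{d/2}/12$.

Suppose instead $\varphi(d/2)<1/2$. Then $1-\varphi(0)\ge\alpha^{d/2}/2$. Under the uniform distribution on $T'$, the counts in $T'$ have mean $n/(m-1)$ in place of $\lambda$. The KL divergence between the two laws of the counts is $\ell(n-\lambda,n)\le\lambda^2/n=o(1)$. By Pinsker's inequality, $\Pr[nq_j>\lambda/2]\ge\alpha^{d/2}/4$ under this distribution for large $n$. Given $T'$, the symbol $j$ is uniform among the $k-m+1\ge m\omega$ symbols outside $T'$. Since $\ell(0,a)=a$, the average risk is at least $\omega\alpha^{d/2}/8$.

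In both cases, some admissible $p$ has
$$r(A,p)\ge\omega e^{-1.5\varepsilon D}/12.$$
Fix $\tau$ so large that the right side of (16) is at most half of this. The theorem follows from (15). ∎

### C.2 Proof of Theorem 5.3

The benchmark is nonincreasing in $\varepsilon$, so we may take $\varepsilon=1/2$. Let $k=2\lfloor c_0\sqrt n\rfloor$ for a small constant $c_0$, and let $\Lambda=2n/(3k)$. Independently for each pair of symbols, draw $\lambda_{2i-1}$ uniformly from $[\Lambda,2\Lambda]$ and set $\lambda_{2i}=3\Lambda-\lambda_{2i-1}$. Then $\sum_j\lambda_j=n$. The implicit constants below do not depend on $c_0$.

**Every estimator has average total loss $\Omega(k)$.** Condition on all pairs but one. Match at least half of $[\Lambda,2\Lambda]$ into disjoint couples $\{x,x+\sqrt\Lambda\}$ of values for $\lambda_{2i-1}$. Within a couple, the two laws of $N$ have KL divergence at most $2$, so their total variation distance is bounded away from $1$. The square roots of the two values differ by at least $1/3$. Since $\ell(\lambda,a)\ge(\sqrt\lambda-\sqrt a)^2$, each pair has average loss $\Omega(1)$.

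**A natural private oracle.** The oracle samples a permutation $\pi$ with probability proportional to
$$\exp\Big(-\tfrac18\sum_j|N_j-N_{\pi(j)}|\Big)$$
and outputs $q_j=p_{\pi(j)}$. The sum has sensitivity $2$, so this exponential mechanism [McSherry and Talwar, 2007] is $\frac12$-DP. The sum is unchanged when $\pi$ is composed with a permutation that fixes $N$, so the oracle is natural.

The normalizing constant is at least $1$, the weight of the identity. Apply Jensen's inequality to the exponential of the loss, and bound the sum over permutations by the sum over all maps $[k]\to[k]$. For any $s>0$,
$$s\,\mathbb E\Big[\sum_j\ell(\lambda_j,\lambda_{\pi(j)})\,\Big|\,N\Big]\le\sum_j\log\Big(1+\sum_{i\ne j}e^{s\ell(\lambda_j,\lambda_i)-|N_j-N_i|/8}\Big)\le\sum_{i\ne j}e^{s\ell(\lambda_j,\lambda_i)-|N_j-N_i|/8}.$$

Fix $i\ne j$ and let $\zeta=|\lambda_i-\lambda_j|\le\Lambda$. Then $\ell(\lambda_j,\lambda_i)\le\zeta^2/\Lambda$. Either $|N_i-N_j|\ge\zeta/3$, or one of the two counts deviates from its mean by more than $\zeta/3$. In the latter case, condition on that count and use that every atom of the other is $O(\Lambda^{-1/2})$. This gives
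$$\mathbb Ee^{-|N_i-N_j|/8}\lesssim e^{-\zeta/24}+\Lambda^{-1/2}e^{-c\zeta^2/\Lambda}$$
for an absolute constant $c>0$.

Under the prior, $\zeta$ has density at most $2/\Lambda$. For a sufficiently small absolute constant $s$, each pair $(i,j)$ therefore contributes $O(1/\Lambda)$ on average. The oracle's average total loss is $O(k^2/\Lambda)=O(c_0^2k)$.

For small $c_0$, the average difference in total loss is $\Omega(k)$. By (3), some $p$ has regret $\Omega(k/n)=\Omega(n^{-1/2})$. ∎
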